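\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LF}{L_{\rm F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{\textsf{#1}}
\DeclareMathOperator{\tr}{tr}

\title{Distributed Newton-Type Methods with Three Point Compressors:\\ Sharp Local Rates and Nearly Optimal Global Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
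\maketitle

\begin{abstract}
The \alg{Newton-3PC} method of Islamov et al.\ communicates Hessians through a three point compressor (3PC) with contraction parameter $A$. Its convergence theorem requires a starting point near the solution and Hessian estimates that stay accurate at every iteration. We remove the second requirement for every 3PC and obtain, with high probability, the sharp superlinear factor $(1-A)^k$. We then remove the first requirement by adding an initial phase. From distance $R$ to the solution, this phase takes
\[
\tO\Big(A^{-o(1)}\big[A^{-1}+(\min\{\LF,L_*/\sqrt A\}\,R/\mu)^{2/7}\big]\Big)
\]
rounds. Here $\mu$ is the strong convexity parameter, and $\LF$ and $L_*$ are the Frobenius and spectral Lipschitz constants of the Hessians. The term $(\LF R/\mu)^{2/7}$ is necessary even with exact Hessians, so the cost of compression is essentially additive. In contrast, the best known bound for exact Hessians delivered every $1/A$ rounds has a multiplicative factor $A^{-1/7}$. The proof also shows that polylogarithmically many Hessians suffice to attain the optimal second-order exponent $2/7$, up to $o(1)$.
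\end{abstract}

\section{Introduction}

Consider $n$ devices that cooperate through a server to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where the loss $f_i$ is available only to device $i$. Second-order information can make the number of communication rounds independent of the condition number of $f$. A Hessian, however, has $d^2$ entries, so it is usually sent in compressed form or only occasionally. We ask how many additional rounds this must cost.

\subsection{Related work: from compressed Hessians to lazy Hessians}

Learning Hessians from compressed messages is the basis of \alg{NewtonLearn} \cite{NL}, \alg{FedNL} \cite{FedNL} and \alg{DAN-LA} \cite{DAN}. Islamov, Qian, Hanzely, Safaryan and Richt\'arik \cite{N3PC} extended this approach to the 3PC class of \cite{3PC}, which contains error feedback, lazy aggregation and Bernoulli aggregation. Their fast rates are local. For globalization they point to the unaccelerated cubic and line search variants of \alg{FedNL}. The method \alg{C2EDEN} \cite{C2EDEN} sends a Hessian over $d$ rounds and has global guarantees for that particular protocol.

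With an exact Hessian at every iteration, convex problems can be solved to accuracy $\epsilon$ in $O(\epsilon^{-2/7})$ iterations \cite{MS,KG,CHJJS}, and this is optimal \cite{ASS}. Accelerated rates are also known for inexact Hessians \cite{AINE} and for quasi-Newton models \cite{MP}. The lazy Hessian model \cite{DCJ} allows one exact Hessian for every $m$ gradients. Improving on \cite{CALEN}, Zhang, Chen, Liu and Zhang \cite{ZCLZ} showed that its complexity is $\widetilde\Theta(m+m^{1/7}\epsilon^{-2/7})$ when the Hessian is Lipschitz in the spectral norm. Theirs is the closest work to ours, and we use their extrapolated objective.

\section{Motivation and Contributions}

The main result of \cite{N3PC} is its Theorem 4.2. It assumes that $x^0$ is close to the solution $x^*$ and that the Hessian estimates $H_i^k$ satisfy
\begin{equation}\label{eq:old}
\frac1n\sum_{i=1}^n\|H_i^k-\nabla^2f_i(x^*)\|_{\rm F}^2\le\frac{\mu^2}{4C}\qquad\text{for all }k\ge0,
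\end{equation}
where $C\in\{2,8\}$. It concludes that $\|x^k-x^*\|^2\le2^{-k}\|x^0-x^*\|^2$, and that the expected ratio of consecutive squared errors is $O((1-\min\{A/2,1/3\})^k)$. Condition \eqref{eq:old} is verified there for deterministic compressors and for Bernoulli aggregation of deterministic compressors.

\subsection{A sharp local rate for every 3PC}
Theorem~\ref{th:local} concerns the unchanged method. It replaces \eqref{eq:old} by a condition at $k=0$ and improves the factor to $(1-A)^k$, which is best possible.

\subsection{Global convergence at an additive cost}
Uncompressed Bernoulli aggregation delivers an exact Hessian about once in $1/A$ rounds. The global bound to compare with is therefore that of \cite{ZCLZ} with $m=1/A$. After the usual restarts, it reaches the region of fast local convergence in
\begin{equation}\label{eq:lazy}
\tO\big(A^{-1}+A^{-1/7}(L_*R/\mu)^{2/7}\big)
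\end{equation}
rounds. Our main result, Theorem~\ref{th:main}, holds for every 3PC under the smoothness assumption of \cite{N3PC} and gives
\begin{equation}\label{eq:ours}
\tO\Big(A^{-o(1)}\Big[A^{-1}+\min\big\{(\LF R/\mu)^{2/7},\ A^{-1/7}(L_*R/\mu)^{2/7}\big\}\Big]\Big).
\end{equation}
When $\LF\approx L_*$, the factor $A^{-1/7}$ becomes $A^{-o(1)}$. This is the case for the standard estimates of these constants in logistic regression (Example~\ref{ex:glm}). When $\LF\ge L_*/\sqrt A$, we recover \eqref{eq:lazy} up to the subpolynomial factor. The lower bound of \cite{ZCLZ} is not contradicted: its hard instance has $\LF$ of order $\sqrt m L_*$.

\subsection{The optimal exponent with few Hessians}
The new observation is that, along a segment on which a convex function is almost affine, curvature can grow substantially in only a few directions (Lemma~\ref{lem:growth}). The server can find those directions from gradients. Applying this recursively, we reach the region of quadratic convergence with $O(\log^2\kappa)$ Hessians and $\kappa^{2/7+o(1)}\log(2d)$ gradients, where $\kappa=2+\LF R/\mu$ (Corollary~\ref{cor:few}). The exponent $2/7$ is optimal (Proposition~\ref{prop:lower}).

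\subsection{Scope}
These are round complexity results in exact arithmetic. The global method uses the problem and compressor parameters, and its absolute constants are large. It is of interest in high dimension, since cutting plane methods need only $\tO(d)$ gradients. We prove no lower bound for the term $A^{-1}$, and we do not know whether the factor $A^{-o(1)}$ can be removed.

\section{Three Point Compressors and Smoothness}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M^2=x^\top Mx$, and $F^*=\min F$. Constants hidden in $O(\cdot)$ are absolute in all proofs.

\begin{definition}[3PC \cite{3PC,N3PC}]
A possibly randomized map $\cC_{H,Y}(X)$ on $d\times d$ matrices is a 3PC with parameters $A\in(0,1]$ and $B\ge0$ if, for all $H,Y,X$,
\begin{equation}\label{eq:3pc}
\E\|\cC_{H,Y}(X)-X\|_{\rm F}^2\le(1-A)\|H-Y\|_{\rm F}^2+B\|X-Y\|_{\rm F}^2 .
\end{equation}
Every round uses fresh randomness.
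\end{definition}

The following is part of Assumption 4.1 of \cite{N3PC}. The individual losses need not be convex.

\begin{assumption}\label{as:main}
The function $f$ is $\mu$-strongly convex. Each $\nabla^2f_i$ is $L_*$-Lipschitz in the spectral norm and $\LF$-Lipschitz in the Frobenius norm. Without loss of generality, $0<L_*\le\LF$.
\end{assumption}

\begin{example}[Generalized linear models]\label{ex:glm}
Let $f_i(x)=\sum_j\varphi_j(a_j^\top x)+\frac\mu2\|x\|^2$ with $|\varphi_j'''|\le\gamma$ and $\|a_j\|\le\alpha$, and let $Z$ have rows $a_j^\top$. Then $\nabla^2f_i(x)-\nabla^2f_i(y)=\sum_jh_ja_ja_j^\top$ with $|h_j|\le\gamma|a_j^\top(x-y)|$. This gives the standard estimate $\gamma\alpha\|Z\|^2$ for the spectral constant. The same number bounds the Frobenius constant, because
\[
\Big\|\sum_jh_ja_ja_j^\top\Big\|_{\rm F}^2=\sum_{j,l}h_jh_l\ip{a_j}{a_l}^2\le\sum_jh_j^2\|Za_j\|^2\le\gamma^2\alpha^2\|Z\|^4\|x-y\|^2 .
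\]
\end{example}

\section{\alg{Newton-3PC}: Local Convergence Theory}\label{sec:local}

We recall the method of \cite{N3PC}. Let $l_i^k=\|H_i^k-\nabla^2f_i(x^k)\|_{\rm F}$, and let $H^k$ and $l^k$ be the averages of $H_i^k$ and $l_i^k$. Let $[\cdot]_\mu$ be the Frobenius projection onto the symmetric matrices $\succeq\mu I$. One round performs
\[
x^{k+1}=x^k-(Q^k)^{-1}\nabla f(x^k),\qquad
H_i^{k+1}=\cC_{H_i^k,\nabla^2f_i(x^k)}\big(\nabla^2f_i(x^{k+1})\big).
\]
Option 1 takes $Q^k=[H^k]_\mu$, and we then set $C=2$. Option 2 takes $Q^k=H^k+l^kI$, and we set $C=8$. Put $e_k^2=\frac1n\sum_i(l_i^k)^2$.

\begin{theorem}\label{th:local}
Let Assumption~\ref{as:main} hold, let $q\in[1-A,1]$ be positive, and suppose $\|x^0-x^*\|^2\le q\mu^2/(2L_*^2)$. For any 3PC, with probability at least
\[
1-\frac{4C}{\mu^2}\Big(e_0^2+\frac{6B\LF^2}{q^2}\|x^0-x^*\|^2\Big),
\]
\alg{Newton-3PC} satisfies, simultaneously for all $k\ge0$,
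\[
\|x^{k+1}-x^*\|^2\le\tfrac12q^k\|x^k-x^*\|^2\qquad\text{and}\qquad e_k^2\le\frac{\mu^2}{4C}\,q^k .
\]
\end{theorem}

Under the hypotheses of \cite[Theorem 4.2]{N3PC}, both $\|x^k-x^*\|$ and $\E e_k^2$ tend to zero. Applying Theorem~\ref{th:local} from a late iteration then shows that the ratio of squared errors is $O(q^k)$ almost surely, with a random constant.

The base $1-A$ cannot be lowered. Take $n=d=1$, $f(x)=\mu x^2/2$, $\cC_{H,Y}(X)=X+\sqrt{1-A}\,(H-Y)$ and $H^0=(1+h)\mu$ with $h>0$. Option 1 gives $x^{k+1}/x^k=h_k/(1+h_k)$, where $h_k^2=h^2(1-A)^k$.

\section{Extension to Arbitrary Initialization (\alg{Newton-3PC-RA})}\label{sec:global}

We now precede \alg{Newton-3PC} by a phase of recursive acceleration (RA). We first describe what the server computes from gradients and approximate Hessians, and then connect this to the compressor.

\subsection{Recovering new curvature from gradients}

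Fix an integer $m\ge1$. Let $\|X\|_{(m)}$ be the Euclidean norm of the $\min\{m,d\}$ largest singular values of $X$. Then
\[
\|X\|\le\|X\|_{(m)}\le\min\{\|X\|_{\rm F},\sqrt m\|X\|\},\qquad \|SXS\|_{(m)}\le\|X\|_{(m)}\ \text{ if }\|S\|\le1,
\]
and $|\tr(\Pi X)|\le\sqrt k\,\|X\|_{(m)}$ for every orthogonal projector $\Pi$ of rank $k\le m$. Let $\cF(\mu,L)$ be the class of $\mu$-strongly convex functions on $\R^d$ whose Hessian is $L$-Lipschitz in $\|\cdot\|_{(m)}$. A \emph{$\lambda$-Hessian} of $F$ at $x$ is a symmetric matrix $P\succeq0$ with $\|P-\nabla^2F(x)\|\le\lambda$.

\begin{lemma}[Growth of curvature]\label{lem:growth}
Let $F\in\cF(\mu,L)$, $\lambda>0$, $\beta\in(0,1]$ and $y=\beta a+(1-\beta)u$. Suppose that $\beta F(a)+(1-\beta)F(u)-F(y)\le D$ and that
\[
r:=\frac{24L^2D}{\beta^4\lambda^3}\le m-1 .
\]
Then at most $r$ eigenvalues of $\nabla^2F(y)-\beta^{-1}\nabla^2F(a)$ exceed $\lambda$.
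\end{lemma}

The proof of \cite[Lemma 4.6]{ZCLZ} bounds the largest eigenvalue of this matrix by perturbing in one direction. A Gaussian perturbation lets us control the rest of the spectrum. The few large eigenvalues can then be recovered by a standard randomized Nystr\"om approximation \cite{HMT,FTU}. Related uses of leading eigenspaces in acceleration appear in \cite{LZXYF}.

\begin{lemma}[Sketching]\label{lem:sketch}
Let $F\in\cF(\mu,L)$ and let $r\ge1$ be an integer. Suppose that $\nabla^2F(x)$ has at most $r$ eigenvalues above $\lambda$, and that some upper bound on its norm is known. Then $O(r\log(2d/\delta))$ gradients, queried arbitrarily close to $x$, yield an $8\lambda$-Hessian at $x$ with probability at least $1-\delta$.
\end{lemma}

\subsection{Recursive acceleration}

We measure progress by
\[
\Gamma_F(a):=\sup_u\big\{F(a)-F(u)+\ip{\nabla F(a)}{a-u}\big\}.
\]
This quantity is invariant under affine changes of variables. Convexity and strong convexity give
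\begin{equation}\label{eq:gamma}
2(F(a)-F^*)\le\Gamma_F(a)\le2\|\nabla F(a)\|^2/\mu .
\end{equation}

\begin{definition}[$N$-solver]
Let $N\ge1$. An \emph{$N$-instance} consists of $F\in\cF(\mu,L)$, a point $a$ and a number $\Delta>0$ with
\[
\Gamma_F(a)\le\Delta,\qquad L^2\Delta\le\mu^3N^7 .
\]
An \emph{$N$-solver} returns, on every $N$-instance, a point $x$ with $\|\nabla F(x)\|^2\le\mu\Delta/8$. It may query gradients anywhere, and it may request $\mu N^2$-Hessians at points where $F\le F^*+\Delta$.
\end{definition}

Replacing $F$ by $(F(a+\sqrt{\Delta/\mu}\;\cdot)-F^*)/\Delta$ and increasing $L$ gives a \emph{normalized} instance, with $a=0$, $F^*=0$, $\mu=\Delta=1$ and $L=N^{7/2}$. No function values are queried, so $F^*$ need not be known.

The next lemma splits an instance into smaller ones. It uses accelerated proximal steps \cite{MS}. As in \cite{KG}, the step sizes are fixed in advance and only the total inner work is bounded.

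\begin{lemma}[Acceleration]\label{lem:acc}
Let $N\ge b\ge2$. Given an $N$-instance, a point with $\|\nabla F(x)\|^2\le\mu\Delta/b^2$ can be computed with $O(b\log^3b)$ calls to an $(N/b)$-solver and $O(b\log^3b)$ further gradients. Each call is made on $F$ plus a known convex quadratic. Every Hessian request of these calls can be answered from a $\mu N^2$-Hessian of $F$ at a point where $F\le F^*+O(b^4\Delta)$.
\end{lemma}

Sending all these requests to the devices would be too expensive. We therefore apply Lemma~\ref{lem:acc} to a surrogate whose Hessians can be sketched. Take a normalized $N$-instance, an $N^2$-Hessian $P$ at $0$, and $\Lambda\ge1$. Set
\[
\tau=\tfrac1{200},\qquad t_j=1+\tau(1-2^{-j}),\qquad J=\big\lceil\log_{100}(40N^{3/2}\sqrt\Lambda)\big\rceil,\qquad M=I+P/N^2,
\]
\begin{equation}\label{eq:surrogate}
\Phi(x)=\sum_{j=0}^J\tau^jF(t_jx)+\frac\tau2\|x\|_M^2,\qquad \widetilde\Phi(z)=\Phi(M^{-1/2}z).
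\end{equation}
The sum is the extrapolated objective of \cite{ZCLZ}, with different nodes and weights.

\begin{lemma}[Surrogate]\label{lem:sur}
There is an absolute constant $c_0$ such that:
\begin{enumerate}
\item[(i)] $\widetilde\Phi\in\cF(\tau,2N^{7/2})$, $\Gamma_{\widetilde\Phi}(0)\le2$ and $\|\nabla^2\widetilde\Phi(0)\|\le3N^2$.
\item[(ii)] If $\|\nabla\widetilde\Phi(z)\|\le\tau$, then $\Gamma_F(M^{-1/2}z)\le\frac12$.
\item[(iii)] If $m\ge c_0\Lambda N+1$ and $\widetilde\Phi(z)\le\Lambda$, then at most $c_0J\Lambda N$ eigenvalues of $\nabla^2\widetilde\Phi(z)$ exceed $2000N^2$.
\end{enumerate}
\end{lemma}

Thus one Hessian of $F$ suffices to halve $\Gamma_F$. All requests made deeper in the recursion are answered with gradients.

\begin{theorem}\label{th:solver}
There is an absolute constant $c>0$ for which the following holds with
\[
\omega(N):=\exp\big(c\sqrt{\log N\log\log N}\big)=N^{o(1)}.
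\]
For $N\ge16$, $m\ge N\omega(N)$ and $\delta\in(0,1)$, there is a randomized $N$-solver that, with probability at least $1-\delta$, succeeds using $O(\log N)$ Hessian requests and at most $N\omega(N)\log(2d/\delta)$ gradients.
\end{theorem}

\subsection{The method}

A gradient of $f$ costs one round. Hessians are obtained by the routine \alg{Learn}$(z)$, which compresses repeatedly at one point, as is done for gradients in \cite{HHCYY}. In each of its rounds, device $i$ updates
\[
H_i\leftarrow\cC_{H_i,\nabla^2f_i(z')}\big(\nabla^2f_i(z)\big),
\]
where $z'$ is the point of the previous such round, initially $x^0$. It sends the compressed message and $l_i=\|H_i-\nabla^2f_i(z)\|_{\rm F}$. The routine stops once $\frac1n\sum_il_i^2\le\delta\mu^2/32$ and returns $[\frac1n\sum_iH_i]_\mu$, which is a $\mu$-Hessian of $f$ at $z$. No round sends anything beyond the messages used by \alg{Newton-3PC}.

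Let $R\ge\|x^0-x^*\|$ be positive. We assume $A<1$, which loses nothing because $A$ may be decreased in \eqref{eq:3pc}. Set
\begin{gather*}
N_0=16/A,\qquad m=\lceil N_0\omega(N_0)\rceil,\qquad L=\min\{\LF,\sqrt mL_*\},\qquad\kappa=2+LR/\mu,\\
b_0=3+\frac{2\kappa^{2/7}}{N_0},\qquad S=\lceil\log_2\kappa\rceil,\qquad r_*=\min\Big\{R,\frac{(1-A)\sqrt\delta\,\mu}{14\sqrt{1+B}\,\LF}\Big\}.
\end{gather*}
Let $\mu_s=2^s\mu$ and $F_s=f+\frac{\mu_s-\mu}2\|\cdot-x^0\|^2$, so that $F_s\in\cF(\mu_s,L)$. The routine \alg{Halve}$(F_s,x)$ applies Lemma~\ref{lem:acc} to $F_s$ with
\[
a=x,\qquad \Delta=2\|\nabla F_s(x)\|^2/\mu_s,\qquad b=b_0,\qquad N=b_0N_0 .
\]
It uses the $N_0$-solver of Theorem~\ref{th:solver} and answers Hessian requests through \alg{Learn}.

\begin{algorithm}[H]
\caption{\alg{Newton-3PC-RA} (Newton's method with 3PC and recursive acceleration)}\label{alg:RA}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x^0\in\R^d$, $H_1^0,\dots,H_n^0\in\R^{d\times d}$, $R$, $\delta\in(0,1)$
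\STATE $P\leftarrow\alg{Learn}(x^0)$ and $x\leftarrow x^0-(P+\mu_SI)^{-1}\nabla f(x^0)$
\FOR{$s=S,S-1,\dots,0$}
\STATE \textbf{while} $\|\nabla F_s(x)\|>\mu_sR$ \textbf{do} $x\leftarrow\alg{Halve}(F_s,x)$
\ENDFOR
\STATE \textbf{while} $\|\nabla f(x)\|>\mu r_*$ \textbf{do} $x\leftarrow\alg{Halve}(F_0,x)$
\STATE Run $\alg{Learn}(x)$
\STATE Run \alg{Newton-3PC} with Option 1 from $x$ and the current $H_1,\dots,H_n$
\end{algorithmic}
\end{algorithm}

\subsection{Global convergence theory}

Below, $\tO$ hides a fixed power of
\[
\log\big(d+\delta^{-1}+A^{-1}+(1-A)^{-1}+B+\LF R/\mu+e_0/\mu\big).
\]
No Lipschitz constant of the gradient is assumed.

\begin{theorem}[Main result]\label{th:main}
Let Assumption~\ref{as:main} hold and put $\bar L=\min\{\LF,L_*/\sqrt A\}$. For any 3PC, any $x^0$ and any $H_1^0,\dots,H_n^0$, the following holds with probability at least $1-\delta$. Algorithm~\ref{alg:RA} reaches its last line after
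\[
k_0=\tO\Big(\omega(16/A)^2\Big[\frac1A+\Big(\frac{\bar LR}{\mu}\Big)^{2/7}\Big]\Big)
\]
rounds, at a point $x^{k_0}$ with $\|x^{k_0}-x^*\|\le r_*$, and
\[
\|x^{k+1}-x^*\|^2\le\tfrac12(1-A)^{k-k_0}\|x^k-x^*\|^2\qquad\text{for all }k\ge k_0 .
\]
In particular, for $\epsilon<R$, distance $\epsilon$ is reached within $k_0+O\big(1+\sqrt{A^{-1}\log(R/\epsilon)}\big)$ rounds.
\end{theorem}

The initial phase uses the compressor only through \alg{Learn}. The bound on $k_0$ therefore also holds in the lazy Hessian model with period $1/A$, where \alg{Learn} waits for the next Hessian. If the Hessians can be scheduled freely, very few are needed.

\begin{corollary}\label{cor:few}
Let Assumption~\ref{as:main} hold and let $\kappa=2+\LF R/\mu$. With probability at least $1-\delta$, a point with $\|x-x^*\|\le\mu/\LF$ can be computed from $O(\log^2\kappa)$ Hessians and $\kappa^{2/7+o(1)}\log(2d/\delta)$ gradients of $f$.
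\end{corollary}

Finally, we check that the lower bound of \cite{ASS} persists under Frobenius smoothness and randomization. The proof combines their chain with the random rotation argument of \cite{WS}.

\begin{proposition}\label{prop:lower}
Let $T\ge1$ be an integer, $D\ge1$ and $d\ge34T^2D^2$. There is a random function satisfying Assumption~\ref{as:main} with $n=\mu=1$, $L_*=\LF=192T^2$ and $\|x^*\|\le R:=9T^{3/2}$ that has the following property. Any randomized method that queries exact values, gradients and Hessians at $T$ points, with queries and output of norm at most $D$, has error at least $R/6$ with probability at least $1/2$.
\end{proposition}

Here $T=(\LF R/(1728\mu))^{2/7}$. The radius $D$ is arbitrary, and a successful run of Algorithm~\ref{alg:RA} stays within a radius that does not depend on $d$ (Appendix~\ref{app:main}).

\appendix
\part*{Appendix}

\section{Deferred Proofs from Section~\ref{sec:local} (\alg{Newton-3PC})}

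\subsection{Proof of Theorem~\ref{th:local}}

Write $r_k=\|x^k-x^*\|$. We have $\|H^k-\nabla^2f(x^k)\|_{\rm F}\le l^k\le e_k$. Under either option, $\ip{Q^ku}{u}\ge\mu\|u\|^2$ for all $u$, so $\|(Q^k)^{-1}\|\le1/\mu$. The error $\|Q^k-\nabla^2f(x^k)\|$ is at most $e_k$ under Option 1, since projection is nonexpansive, and at most $2e_k$ under Option 2. Together with $\|\nabla^2f(x^k)(x^k-x^*)-\nabla f(x^k)\|\le L_*r_k^2/2$, this gives
\begin{equation}\label{eq:onestep}
r_{k+1}^2\le\mu^{-2}\big(Ce_k^2+L_*^2r_k^2/2\big)r_k^2 .
\end{equation}

Let $Z_k=q^{-k}e_k^2$, and let $\sigma$ be the first $k$ with $Z_k>\mu^2/(4C)$. We claim that $r_{k+1}^2\le\frac12q^kr_k^2$ for $k<\sigma$. If the claim holds at all earlier indices, then
\[
r_k^2\le2^{-k}q^{k(k-1)/2}r_0^2\le2^{-k}q^{k-1}r_0^2 .
\]
Each of the two terms in parentheses in \eqref{eq:onestep} is then at most $q^k\mu^2/4$, which proves the claim by induction.

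On $\{k<\sigma\}$ it follows that $\|x^{k+1}-x^k\|^2\le3r_k^2$. Let $\E_k$ condition on everything before the compression that produces $H_i^{k+1}$. By \eqref{eq:3pc}, on this event,
\[
\E_kZ_{k+1}\le Z_k+3B\LF^2q^{-k-1}r_k^2\le Z_k+3B\LF^2q^{-2}2^{-k}r_0^2 .
\]
Hence $\E Z_{\min\{k,\sigma\}}\le e_0^2+6B\LF^2q^{-2}r_0^2$ for every $k$. Markov's inequality bounds $\Pr(\sigma\le k)$ by $4C/\mu^2$ times this quantity. Let $k\to\infty$. \qed

\section{Deferred Proofs from Section~\ref{sec:global} (\alg{Newton-3PC-RA})}

\subsection{Proof of Lemma~\ref{lem:growth}: Growth of curvature}

Suppose that $k=\lfloor r\rfloor+1\le m$ eigenvalues exceed $\lambda$. Let $\Pi$ project onto the span of $k$ corresponding eigenvectors, and let $z\sim\mathcal N(0,\Pi)$. Since $F$ and its first two derivatives grow at most polynomially, Gaussian integration by parts gives
\[
\frac{d}{ds}\E F(x+sz)=s\,\E\tr\big(\Pi\nabla^2F(x+sz)\big).
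\]
For $s\ge0$, the last expectation differs from $\tr(\Pi\nabla^2F(x))$ by at most $\sqrt k\,Ls\,\E\|z\|\le Lks$. Integrating, we obtain for every $x$
\begin{equation}\label{eq:gauss}
\Big|\E F(x+sz)-F(x)-\frac{s^2}2\tr\big(\Pi\nabla^2F(x)\big)\Big|\le\frac{Lks^3}3 .
\end{equation}
By convexity, $F(y+sz)\le\beta F(a+sz/\beta)+(1-\beta)F(u)$. Take expectations and apply \eqref{eq:gauss} at $y$ and at $a$:
\[
\frac{s^2k\lambda}2\le\frac{s^2}2\tr\Big(\Pi\big(\nabla^2F(y)-\beta^{-1}\nabla^2F(a)\big)\Big)\le D+\frac{2Lks^3}{3\beta^2}.
\]
For $s=\lambda\beta^2/(2L)$ this reads $ks^2\lambda/6\le D$. That is $k\le r$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}: Sketching}

We may assume $\lambda=1$ and $r\le d$. Let $K=\nabla^2F(x)$, let $\Omega$ be a $d\times r$ standard Gaussian matrix, and set
\[
\nu=\lceil3\log_2(2d/\delta)\rceil,\qquad Y=K^\nu\Omega,\qquad P=KY(Y^\top KY)^{-1}(KY)^\top .
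\]
Computing $P$ takes $(\nu+1)r$ products with $K$. For every vector $w$,
\begin{equation}\label{eq:nys}
w^\top(K-P)w=\min_v\|w-Yv\|_K^2\ge0 .
\end{equation}

Work in an eigenbasis, so that $K=\operatorname{diag}(K_1,K_2)$ with $K_1$ of size $r$ and $K_2\preceq I$. Split the rows of $\Omega$ into $\Omega_1$ and $\Omega_2$ accordingly. By Markov's inequality, $\|\Omega_2\|_{\rm F}^2\le2d^2/\delta$ except with probability $\delta/2$. The norm of row $i$ of $\Omega_1^{-1}$ is the reciprocal of the distance from column $i$ of $\Omega_1$ to the span of the other columns. That distance is distributed as $|\mathcal N(0,1)|$. Hence $\|\Omega_1^{-1}\|\le2d^{3/2}/\delta$ except with probability $\delta/2$. Outside these two events, $\|\Omega_2\|\|\Omega_1^{-1}\|\le2^\nu$.

Let $w'$ be the component of $w$ on the eigenvalues above $2$, viewed as a vector in $\R^r$. Take $v=\Omega_1^{-1}K_1^{-\nu}w'$. Then $w-Yv$ is supported on the eigenvalues at most $2$, and
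\[
\|w-Yv\|\le\big(1+2^{-\nu}\|\Omega_2\|\|\Omega_1^{-1}\|\big)\|w\|\le2\|w\| .
\]
By \eqref{eq:nys}, $0\preceq K-P\preceq8I$.

It remains to replace each product $Ku$ by $(\nabla F(x+hu)-\nabla F(x))/h$, whose error is at most $Lh\|u\|^2/2$. Let $\bar K$ be the known bound on $\|K\|$. For fixed $\Omega$ of full rank, the symmetrized output $\widehat P$ is a continuous function of $K$ and of the errors near the compact set $\{\mu I\preceq K\preceq\bar KI\}\times\{0\}$. So there is an error tolerance, depending only on known quantities, that ensures $\|\widehat P-P\|\le1$. Choose each $h$ to meet it. Then $\widehat P+I$ is an $8$-Hessian. \qed

\subsection{Proof of Lemma~\ref{lem:acc}: Acceleration}

Normalize the instance and let $x^*$ minimize $F$. Then $F(0)\le\frac12$ by \eqref{eq:gamma}. Put $N'=N/b$ and $\varepsilon=b^{-4}$, and choose $\bar\rho\in[b^4,2b^4)$ of the form $2^ib^2$ with $i$ an integer.

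Every call below is made on $F$ plus a quadratic with Hessian $\rho I$, where $\rho\ge b^2$. We regard this function as a member of $\cF(\rho,L)$. The required Hessian accuracy is $\rho N'^2\ge N^2$, so an $N^2$-Hessian of $F$ plus $\rho I$ is a valid answer.

\paragraph{Step 1: reducing a gradient.}
Let $\Psi_\rho=F+\frac\rho2\|\cdot-y\|^2$ have minimizer $p_\rho$. Suppose we hold a point $x$ with $\|\nabla\Psi_\rho(x)\|\le g$. Set
\[
\bar g=\tfrac12\rho^2b^{-7/2},\qquad h=\min\{\|\nabla\Psi_\rho(x)\|,\bar g\},\qquad w=\Big(1-\frac h{\|\nabla\Psi_\rho(x)\|}\Big)\nabla\Psi_\rho(x).
\]
The function $\Psi_\rho-\ip w\cdot$ has gradient norm $h$ at $x$. With $\Delta'=2h^2/\rho$ it forms an $N'$-instance, by \eqref{eq:gamma} and because $L^2\Delta'\le\rho^3N'^7/2$. The solver returns a point where its gradient norm is at most $h/2$. So $\|\nabla\Psi_\rho\|$ decreases by at least $h/2$. Repeating this, we reach $\|\nabla\Psi_\rho\|\le\varepsilon$ within
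\begin{equation}\label{eq:calls}
2g/\bar g+\lceil\log_2(1+g/\varepsilon)\rceil
\end{equation}
calls. If one of these calls requests a Hessian at $z$, then
\[
\Psi_\rho(z)-\Psi_\rho^*\le g\|z-p_\rho\|+\frac{2g^2}\rho\le\frac\rho4\|z-p_\rho\|^2+\frac{3g^2}\rho\le\frac{\Psi_\rho(z)-\Psi_\rho^*}2+\frac{3g^2}\rho .
\]
Since $F\le\Psi_\rho$ and $\Psi_\rho^*\le\Psi_\rho(x^*)$, it follows that
\begin{equation}\label{eq:where}
F(z)\le\tfrac\rho2\|x^*-y\|^2+6g^2/\rho .
\end{equation}

\paragraph{Step 2: a reference point.}
The function $\Psi=F+\frac{\bar\rho}2\|\cdot\|^2$ satisfies $\Gamma_\Psi(0)\le\Gamma_F(0)\le1$, and $L^2\le\bar\rho^3N'^7$. One call returns $a'$ with $\|\nabla\Psi(a')\|^2\le\bar\rho/8$. Its requests are at points where $F\le\Psi^*+1\le2$. Moreover $\Psi(a')\le\Psi^*+\frac1{16}\le1$. Consequently
\[
\|a'-x^*\|\le\sqrt2,\qquad\bar\rho\|a'\|^2\le2,\qquad\|\nabla F(a')\|\le2\sqrt{\bar\rho}.
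\]

\paragraph{Step 3: a proximal step.}
Let $\|y-x^*\|\le2$. Apply Step 1 for $\rho=\bar\rho,\bar\rho/2,\dots,b^2$. Start the first run at $a'$ and each later run at the preceding output. The final point $p$ satisfies
\begin{equation}\label{eq:prox}
\|\nabla F(p)+b^2(p-y)\|\le\varepsilon .
\end{equation}
In the first run we may take $g=O(\bar\rho)$, so $g/\bar g=O(1)$.

The distance $\|p_\rho-y\|$ is nonincreasing in $\rho$ and at most $\|x^*-y\|$. A later run starts at a point $x$ with $\|\nabla\Psi_{2\rho}(x)\|\le\varepsilon$, and hence $\|x-p_{2\rho}\|\le\varepsilon/(2\rho)$. Therefore
\[
\|\nabla\Psi_\rho(x)\|\le\varepsilon+\rho\|x-y\|\le2\varepsilon+\rho\|p_{b^2}-y\|=:g .
\]
Since $\|p_{b^2}-y\|\le\min\{2,\|p-y\|+\varepsilon/b^2\}$, we have $g=O(\rho)$ and $g/\bar g\le2b^{3/2}\|p-y\|+O(1)$. By \eqref{eq:calls}, the proximal step takes
\begin{equation}\label{eq:proxcost}
O\big(\log^2b+b^{3/2}\|p-y\|\log b\big)
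\end{equation}
calls. By \eqref{eq:where}, all its requests are at points where $F=O(b^4)$.

\paragraph{Step 4: momentum.}
Let $\theta=(1+b^2)^{-1/2}$ and $x_0=v_0=0$. Given $x_k$ and $v_k$, set $y_k=(x_k+\theta v_k)/(1+\theta)$. Let $x_{k+1}$ be the output of Step 3 for $y=y_k$, and put
\[
g_k=\nabla F(x_{k+1}),\qquad v_{k+1}=(1-\theta)v_k+\theta(x_{k+1}-g_k).
\]
Define $E_k=F(x_k)+\frac12\|v_k-x^*\|^2$ and $r_k=\|x_{k+1}-y_k\|$. Writing $p=x_{k+1}$, convexity and strong convexity give
\begin{align*}
F(p)&\le(1-\theta)\big(F(x_k)+\ip{g_k}{p-x_k}\big)+\theta\ip{g_k}{p-x^*}-\tfrac\theta2\|p-x^*\|^2,\\
\tfrac12\|v_{k+1}-x^*\|^2&\le\tfrac{1-\theta}2\|v_k-x^*\|^2+\tfrac\theta2\|p-x^*\|^2-\theta\ip{g_k}{p-x^*}\\
&\qquad-\theta(1-\theta)\ip{g_k}{v_k-p}+\tfrac{\theta^2}2\|g_k\|^2 .
\end{align*}
Add these inequalities, and use $1-\theta^2=b^2\theta^2$ and \eqref{eq:prox}:
\begin{align}
E_{k+1}&\le(1-\theta)E_k+b^2\theta^2\ip{g_k}{p-y_k}+\tfrac{\theta^2}2\|g_k\|^2\notag\\
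&\le(1-\theta)E_k+\tfrac{\theta^2}2(\varepsilon^2-b^4r_k^2)\le(1-\theta)E_k+\tfrac{\theta^2\varepsilon^2}2-\tfrac{b^2}4r_k^2 .\label{eq:energy}
\end{align}
Since $E_0\le1$, induction gives $E_k\le(1-\theta)^k+\varepsilon^2\le2$. Thus $x_k$, $v_k$ and $y_k$ are within distance $2$ of $x^*$, as Step 3 requires.

Let $K=\lceil\theta^{-1}\log\varepsilon^{-2}\rceil=O(b\log b)$. Then $E_K\le2\varepsilon^2$, so \eqref{eq:energy} gives $b^2r_K^2\le12\varepsilon^2$. The output $x_{K+1}$ therefore satisfies
\[
\|\nabla F(x_{K+1})\|\le\varepsilon+b^2r_K\le4b\varepsilon\le1/b .
\]
Summing \eqref{eq:energy} gives $\sum_{k\le K}r_k^2=O(b^{-2})$. By Cauchy--Schwarz, $\sum_{k\le K}r_k=O(b^{-1/2}\sqrt{\log b})$. The sum of \eqref{eq:proxcost} over $k\le K$ is thus $O(b\log^3b)$. Outside the calls, we query $O(1)$ gradients for each call and each run of Step 1. \qed

\subsection{Proof of Lemma~\ref{lem:sur}: Surrogate}

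Let $x^*$ minimize $F$, and put $H_0=\nabla^2F(0)$. We have $F\ge0$, $F(0)\le\frac12$, $M\succeq I$ and $H_0\preceq P+N^2I=N^2M$.

\paragraph{Part (i).}
We have $\nabla^2\Phi\succeq\tau M$ and $\sum_j\tau^jt_j^3\le2$. Since $\|M^{-1/2}\|\le1$, the first and third claims follow. Let $\gamma=\sum_j\tau^jt_j\le2$. For $t\ge1$, convexity gives $F(tu)-F(0)\ge t(F(u)-F(0))$. Hence $\Phi(u)-\Phi(0)\ge\gamma(F(u)-F(0))$. As $\nabla\Phi(0)=\gamma\nabla F(0)$, we get $\Gamma_{\widetilde\Phi}(0)=\Gamma_\Phi(0)\le\gamma\Gamma_F(0)\le2$.

\paragraph{Part (ii).}
We first show that
\begin{equation}\label{eq:radius}
\|u\|_M\le5+10F(u)\qquad\text{for all }u .
\end{equation}
Suppose $F(u)\le1$, and let $D(u)=F(u)-F(0)-\ip{\nabla F(0)}u$. Since $\Gamma_F(0)\le1$, we have $D(u)\le1+2(F(u)-F(0))\le3$, and so $\|u\|^2\le6$. For $\theta=N^{-2}$, Taylor's formula and convexity of $D$ give
\[
\tfrac{\theta^2}2u^\top H_0u-\tfrac L6\theta^3\|u\|^3\le D(\theta u)\le3\theta .
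\]
Thus $u^\top H_0u\le6N^2+5N^{3/2}\le11N^2$, and $\|u\|_M^2\le2\|u\|^2+11\le25$. If instead $s=F(u)>1$, apply this bound to $x^*$ and to $u'=x^*+(u-x^*)/s$. Since $u=su'-(s-1)x^*$, we get $\|u\|_M\le10s$. This proves \eqref{eq:radius}.

Now let $x=M^{-1/2}z$, $X=\|x\|_M$, $T=1+\tau$ and $g_j=\nabla F(t_jx)$. For any $u$,
\[
\ip{\nabla\Phi(x)-\tau Mx}{Tx-u}=\sum_{j=0}^J\tau^j\Big[t_j\ip{g_j}{t_jx-u}+(T-t_j)\ip{g_j}{t_jx}\Big].
\]
Convexity gives $\ip{g_j}{t_jx-u}\ge-F(u)$ and $\ip{g_j}{t_jx}\ge-\frac12$. Also $t_0=1$, $0\le T-t_j\le\tau$ and $\sum_{j\ge1}\tau^jt_j\le2\tau$. So the right side is at least $\ip{g_0}{x-u}-2\tau F(u)-\tau$. Bounding the left side by means of $\|\nabla\Phi(x)\|_{M^{-1}}\le\tau$, we obtain
\begin{equation}\label{eq:test}
\ip{g_0}{x-u}\le\tau\big[1+2F(u)+T(X-X^2)+(1+X)\|u\|_M\big].
\end{equation}
For $u=x^*$ the left side is nonnegative and $\|u\|_M\le5$. This forces $X\le7$. Then \eqref{eq:radius} and \eqref{eq:test} give, for all $u$,
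\[
\ip{\nabla F(x)}{x-u}\le\tau(42+82F(u))\le\tfrac14+\tfrac12F(u).
\]
Taking $u=x^*$ shows that $F(x)\le\frac14$. Substituting both bounds in the definition of $\Gamma_F(x)$ gives $\Gamma_F(x)\le\frac12$.

\paragraph{Part (iii).}
Let $x=M^{-1/2}z$. All terms of \eqref{eq:surrogate} are nonnegative, so $F(t_jx)\le\Lambda\tau^{-j}$ for $j\le J$, and $\|x\|\le20\sqrt\Lambda$. Put
\[
\beta_j=1-t_j/t_{j+1}\ge\tau2^{-j-2},\qquad\lambda_j=100^jN^2 .
\]
For $j<J$, apply Lemma~\ref{lem:growth} with $a=0$, $u=t_{j+1}x$, $y=t_jx$ and $D=\Lambda\tau^{-j-1}$. Its eigenvalue count is
\[
\frac{24N^7\Lambda\tau^{-j-1}}{\beta_j^4\lambda_j^3}\le6144\,\tau^{-5}\Big(\frac{3200}{10^6}\Big)^j\Lambda N\le c_0\Lambda N,\qquad c_0:=6144\,\tau^{-5}.
\]
Hence there is a symmetric matrix $V_j$ of rank at most $c_0\Lambda N$ with
\[
\nabla^2F(t_jx)\preceq\beta_j^{-1}H_0+\lambda_jI+V_j .
\]
For $j=J$ the same inequality holds with $V_J=0$, because $L\|t_Jx\|\le40N^{7/2}\sqrt\Lambda\le\lambda_J$. Multiply by $\tau^jt_j^2$ and sum. Using $t_j^2\le2$, $\beta_j^{-1}\le800\cdot2^j$ and $H_0\preceq N^2M$, we find
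\[
\nabla^2\Phi(x)\preceq2000N^2M+V,\qquad\operatorname{rank}V\le c_0J\Lambda N .
\]
Conjugating by $M^{-1/2}$ and applying the min--max principle finishes the proof. \qed

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:newton}
Let $F\in\cF(\mu,L)$, let $P$ be a $\lambda$-Hessian at $x$, and suppose $L^2(F(x)-F^*)\le\lambda^3$. Then $x^+=x-(P+4\lambda I)^{-1}\nabla F(x)$ satisfies
\[
\|\nabla F(x^+)\|^2\le17\lambda\,(F(x)-F(x^+)).
\]
\end{lemma}

\begin{proof}
Let $h=x^+-x$ and $Q=P+4\lambda I$. Since $Q\succeq\nabla^2F(x)$ and $Q\succeq4\lambda I$, for $t\in[0,1]$ we have
\[
F(x+th)-F(x)\le-\big(t-\tfrac{t^2}2\big)h^\top Qh+\tfrac L6\|th\|^3\le-2\lambda\|th\|^2+\tfrac L6\|th\|^3 .
\]
If $L\|h\|>\lambda$, the choice $\|th\|=\lambda/L$ would decrease $F$ by at least $\frac{11}6\lambda^3/L^2$, which is impossible. So $L\|h\|\le\lambda$, and $F(x)-F(x^+)\ge\frac{11}6\lambda\|h\|^2$. Finally,
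\[
\|\nabla F(x^+)\|\le\|(\nabla^2F(x)-Q)h\|+\tfrac L2\|h\|^2\le\tfrac{11}2\lambda\|h\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:solver}}

Put $\Xi=\log N$, $\ell=\lceil\sqrt{\Xi/\log\Xi}\,\rceil$ and $b=N^{1/\ell}$. For $N\ge16$,
\[
\tfrac12\sqrt{\Xi\log\Xi}\le\log b\le\sqrt{\Xi\log\Xi},
\]
and in particular $b\ge2$. We construct a $b^i$-solver for $i=0,\dots,\ell$, each making $O(\Xi)$ Hessian requests. Assume for now that all sketches succeed.

\paragraph{Base case.}
Iterate Lemma~\ref{lem:newton} with $\lambda=\mu$. Since $\|\nabla F\|^2\ge2\mu(F-F^*)$, each step multiplies $F-F^*$ by at most $17/19$. After $O(1)$ steps, $F-F^*\le\Delta/136$. One more step gives $\|\nabla F\|^2\le\mu\Delta/8$.

\paragraph{Inductive step.}
Let $N_i=b^i$ with $i\ge1$, and take an $N_i$-instance. A \emph{stage} normalizes the instance, requests one Hessian at $a$, and forms $\widetilde\Phi$ with $\Lambda=c_1b^4$. The absolute constant $c_1$ is fixed below.

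By Lemma~\ref{lem:sur}(i), $\widetilde\Phi$ with starting point $0$ and parameters $(\mu,L,\Delta)=(\tau,2N_i^{7/2},2)$ is a $2000N_i$-instance. Apply Lemma~\ref{lem:acc} to it, with $2000b$ in place of $b$ and with the $b^{i-1}$-solver. The output has $\|\nabla\widetilde\Phi\|^2\le2\tau/(2000b)^2\le\tau^2$. By Lemma~\ref{lem:sur}(ii), it yields a point with $\Gamma_F\le\Delta/2$ in the original units.

The Hessians of $\widetilde\Phi$ needed in this stage must have accuracy $\tau(2000N_i)^2=20000N_i^2$. They are requested at points where $\widetilde\Phi\le\widetilde\Phi(0)+O(b^4)$. Here $\widetilde\Phi(0)\le1$, and the hidden constant does not depend on $\Lambda$. We can therefore fix $c_1$ so that $\widetilde\Phi\le\Lambda$ at these points. Provided that $m\ge c_0\Lambda N+1$, Lemma~\ref{lem:sur}(iii) and Lemma~\ref{lem:sketch} answer each request with accuracy $16000N_i^2$, using only gradients. The norm bound required by Lemma~\ref{lem:sketch} follows from Lemma~\ref{lem:sur}(i).

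The new point and $\Delta/2$ again form an $N_i$-instance. After $\lceil\log_2(68N_i^2)\rceil$ stages, \eqref{eq:gamma} gives $F-F^*\le\Delta/(136N_i^2)$. Lemma~\ref{lem:newton} then applies with $\lambda=\mu N_i^2$ and gives $\|\nabla F\|^2\le\mu\Delta/8$. Hessians of $F$ were requested once per stage and once at the end, always at points where $F\le F^*+\Delta$.

\paragraph{Cost.}
Give each sketch failure probability $\delta'$, and put $\nu=\log(2d/\delta')$. Let $W_i$ bound the number of gradients used by the $b^i$-solver, so that $W_0=O(1)$. At level $i\ge1$:
\begin{itemize}
\item there are $O(\Xi)$ stages, each with $O(b\Xi^3)$ calls to level $i-1$;
\item each call makes $O(\Xi)$ requests, each costing $O(\Xi b^{i+4}\nu)$ gradients of $\widetilde\Phi$;
\item one gradient of $\widetilde\Phi$ costs $J+1=O(\Xi)$ gradients of $F$.
\end{itemize}
Hence, for absolute constants $c_2$ and $c_3$,
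\[
\frac{W_i}{b^i}\le c_2\Xi^5\Big(\frac{W_{i-1}}{b^{i-1}}+\Xi^2b^5\nu\Big),\qquad\text{and so}\qquad W_\ell\le(c_3\Xi)^{5\ell+2}b^5N\nu .
\]
After increasing $c_3$, the same count bounds the total number of sketches by $U=(c_3\Xi)^{5\ell+2}N$. Take $\delta'=\delta/U$. Until the first failure, every sketch is invoked under valid hypotheses and with fresh randomness. A union bound thus gives total failure probability at most $\delta$.

Finally, $(c_3\Xi)^{5\ell+2}b^5=\exp(O(\sqrt{\Xi\log\Xi}))$ and $\nu=O(\Xi\log(2d/\delta))$. For $c$ large enough, we obtain both $W_\ell\le N\omega(N)\log(2d/\delta)$ and $c_0\Lambda N+1\le N\omega(N)\le m$. \qed

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\paragraph{Validity of the calls.}
Suppose $\|\nabla F_s(x)\|\le4\mu_sR$. Then \alg{Halve} uses $\Delta\le32\mu_sR^2$, so
\[
L^2\Delta/\mu_s^3\le32\kappa^2\le(b_0N_0)^7 .
\]
Lemma~\ref{lem:acc} therefore applies, and it multiplies the gradient norm by at most $\sqrt2/b_0\le\frac12$. We check that each level $s$ begins with $\|\nabla F_s(x)\|\le4\mu_sR$.

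For $s=S$, note that $\mu_S\ge\mu+LR$. We have $\nabla f(x^0)=P(x^0-x^*)+\xi$ with $\|\xi\|\le\mu R+LR^2/2\le\mu_SR$. So the step $h$ in line 2 has $\|h\|\le2R$, and
\[
\|\nabla F_S(x^0+h)\|=\|\nabla f(x^0+h)-\nabla f(x^0)-Ph-\mu h\|\le2LR^2+4\mu R\le4\mu_SR .
\]
The minimizer of each $F_s$ is within distance $R$ of $x^0$. At the end of level $s\ge1$ we thus have $\|x-x^0\|\le2R$, and
\[
\|\nabla F_{s-1}(x)\|\le\mu_sR+2\mu_{s-1}R=4\mu_{s-1}R .
\]
It follows that \alg{Halve} is called at most $2(S+1)+\lceil\log_2(R/r_*)\rceil=\tO(1)$ times.

\paragraph{Gradient rounds.}
There are $\tO(b_0)$ calls to the $N_0$-solver. Choose their failure probabilities to sum to at most $\delta/4$. By Theorem~\ref{th:solver}, they use $\tO(b_0N_0\omega(N_0))$ gradients and make $\tO(b_0)$ requests to \alg{Learn}.

\paragraph{Hessian rounds.}
By Lemma~\ref{lem:acc} and strong convexity, every argument of \alg{Learn} is within $O(b_0^2R)$ of $x^0$. By \eqref{eq:3pc}, after the first round of a call, the conditional expectation of $\frac1n\sum_il_i^2$ is at most
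\[
V=e_0^2+\mu^2+O(B\LF^2b_0^4R^2).
\]
In later rounds $z'=z$, so this expectation contracts by the factor $1-A$. The call therefore lasts more than $t$ rounds with probability at most $32(1-A)^{t-1}V/(\delta\mu^2)$. By a union bound, all calls take $\tO(1/A)$ rounds each, except with probability $\delta/4$.

Altogether,
\[
k_0=\tO\big(b_0N_0\omega(N_0)\big)=\tO\big(\omega(N_0)(N_0+\kappa^{2/7})\big).
\]
Since $1\le mA\le17\omega(N_0)$, we have $L\le\sqrt{17\omega(N_0)}\,\bar L$. This gives the stated bound on $k_0$.

\paragraph{Local phase.}
At the last line, $\|x-x^*\|\le r_*$ and $\frac1n\sum_il_i^2\le\delta\mu^2/32$. Apply Theorem~\ref{th:local} conditionally on the past, with $q=1-A$ and $C=2$. Its radius condition holds because $L_*\le\LF$. Its failure probability is at most $\delta/4+48\delta/196\le\delta/2$. Multiplying the contraction factors gives
\[
\|x^{k_0+j}-x^*\|^2\le2^{-j}(1-A)^{j(j-1)/2}R^2,
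\]
which implies the last assertion. \qed

\paragraph{Location of the queries.}
In the normalized proof of Lemma~\ref{lem:acc}, every call starts within distance $O(1)$ of the origin, and its length scale $\sqrt{\Delta'/\rho}$ is $O(1)$. The maps $z\mapsto t_jM^{-1/2}z$ have norm at most $2$. Each level of the recursion therefore enlarges the query radius by at most a constant factor. So a successful run stays within distance $e^{O(\ell)}R$ of $x^0$, where $\ell$ is the depth of the $N_0$-solver.

\subsection{Proof of Corollary~\ref{cor:few}}

Let $N=16+2\kappa^{2/7}$, $m=\lceil N\omega(N)\rceil$ and $L=\LF$. Run lines 2--6 of Algorithm~\ref{alg:RA} with exact Hessians and $r_*=R/\kappa\le\mu/\LF$. Implement \alg{Halve} by a single call to the $N$-solver with $\Delta=2\|\nabla F_s(x)\|^2/\mu_s$. The call is valid because $32\kappa^2\le N^7$, and it halves the gradient norm. As in the preceding proof, there are $O(\log\kappa)$ calls. Theorem~\ref{th:solver} and a union bound give the result. \qed

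\subsection{Proof of Proposition~\ref{prop:lower}}

Let $u_1,\dots,u_{2T}$ be a uniformly random orthonormal system. Put $\xi_0=6T$, $\xi_i=\ip{u_i}x$ and $\pi_i=\max\{\xi_i-\xi_{i+1}-1,0\}$, and define
\[
f(x)=4T^2\sum_{i=0}^{2T-1}\pi_i^3+\frac12\|x\|^2 .
\]
The linear part $G$ of the map $x\mapsto(\xi_i-\xi_{i+1})_i$ has norm at most $2$, and $\nabla^2f=I+24T^2G^\top\operatorname{diag}(\pi)G$. So the Hessian is $192T^2$-Lipschitz in the Frobenius norm.

The minimizer lies in the span of the $u_i$. Clipping each $\xi_i$ to $[0,6T]$ does not increase $f$, so $0\le\xi_i^*\le6T$ and $\|x^*\|\le R$. Summing the optimality conditions gives
\[
12T^2(\pi_i^*)^2=\sum_{j>i}\xi_j^*\le12T^2 .
\]
Thus $\xi_i^*-\xi_{i+1}^*\le2$, and $\xi_i^*\ge2T$ for all $i\le2T$.

Let $f^{(t)}$ keep the quadratic term and the cubic terms with $i<t$. It depends only on $u_1,\dots,u_t$. Simulate the method by answering its $t$-th query $x^t$ from $f^{(t)}$, and call its output $x^{T+1}$. Then $x^t$ depends only on the method's randomness and on $u_1,\dots,u_{t-1}$. Hence $\E\ip{u_i}{x^t}^2\le D^2/(d-T)$ for $i\ge t$.

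There are at most $4T^2$ such pairs $(i,t)$. By Markov's inequality and a union bound, with probability at least $1/2$ all of them satisfy $|\ip{u_i}{x^t}|<\frac12$. On this event $f=f^{(t)}$ near $x^t$ for every $t$, so the simulation coincides with the true run. The last $T$ coordinates then give
\[
\|x^{T+1}-x^*\|\ge\sqrt T\,(2T-\tfrac12)\ge R/6 . \qed
\]

\end{document}
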